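# SEPARATING STEINER PARTITION INEQUALITIES BEYOND THE OUTER FACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel, Martin, and Weismantel showed that the Steiner partition inequalities can be separated in polynomial time if the graph is planar and all terminals lie on the outer face. We study what happens without this hypothesis. Let a connected graph of size $n$ be cellularly embedded in a surface of Euler genus $g$. If the terminals lie on $k$ given faces, we find a most violated inequality in time $2^{O((g+k)^2)}n^{O(\sqrt{(g+1)(g+k)})}$. For arbitrary terminals we give an approximation scheme. Whenever some inequality is violated by at least an $\varepsilon$-fraction of its right-hand side, the scheme finds a violated inequality, with probability at least $1/2$, in time $2^{O((g+1)^2/\varepsilon^4)}n^{1+o(1)}$. It can be derandomized in polynomial time for fixed $g$ and $\varepsilon$. Exact separation with arbitrary terminals turns out to be strongly $\mathcal{NP}$-hard already on rectangular grids. Under the exponential time hypothesis, the exponent $O(\sqrt k)$ for planar graphs is best possible.

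**Key words.** approximation scheme, dual graph, dynamic programming, multicuts, separation, Steiner tree

**AMS subject classifications.** 90C27, 05C10, 68Q25

## 1. Introduction

Let $G=(V,E)$ be a connected graph and $T\subseteq V$ a set of at least two *terminals*. A *Steiner partition* is a partition $\mathcal P=(V_1,\dots,V_p)$ of $V$, $p\ge2$, in which every *shore* $V_i$ contains a terminal. Its *multicut* $\delta(\mathcal P)$ consists of the edges that join different shores. The incidence vector of any edge set connecting $T$ satisfies the *Steiner partition inequality*
$$x(\delta(\mathcal P))\ge p-1 .$$
A cutting plane code for Steiner trees, or for packings of Steiner trees, has to decide whether a given point violates one of these inequalities.

This problem is $\mathcal{NP}$-hard in general [GMS92] and polynomially solvable for $T=V$ [C85]. Grötschel, Martin, and Weismantel [GMW96, Theorem 3.5] solved it in polynomial time for planar graphs with all terminals on the outer face. Their closing paragraph points to nonplanar graphs, and to terminals that do not lie on a fixed number of faces, as cases in which only heuristics are available. The directed cut relaxation implies all Steiner partition inequalities [CR94], but it is stronger, and so does not decide whether a point satisfies them.

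We prove three results for graphs given with an embedding in a surface of Euler genus $g$.

1. If the terminals lie on $k$ given faces, exact separation is polynomial for all fixed $g$ and $k$. For fixed $g$ the exponent is $O(\sqrt k)$ (Theorem 3.7).
2. With no assumption on the terminals, separation within a factor $1-\varepsilon$ takes almost linear randomized time for fixed $g$ and $\varepsilon$ (Theorem 4.7).
3. Already for $g=0$, exact separation is strongly $\mathcal{NP}$-hard, and the exponent $O(\sqrt k)$ is optimal under the exponential time hypothesis (Theorem 5.3).

The closest earlier work concerns the multiterminal cut problem, in which all terminals must be separated. Exact algorithms with exponent $O(\sqrt{|T|})$ are known for planar graphs [KM12] and for fixed surfaces [C17], and Marx [M12] proved a matching lower bound. Pandey and van Leeuwen [PL25] obtained time $2^{O(k^2\log k)}n^{O(\sqrt k)}$ for planar graphs with terminals on $k$ faces. A near-linear approximation scheme for fixed $g$ and $|T|$ is given in [CCM21]. In our problem one must also choose, among exponentially many possibilities, which terminals to separate. For $p=2$ in planar graphs this can be done in near-linear time [JK19]. The hardness of multiterminal cut does not transfer directly either, since a violated inequality may come from a partition with few shores.

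## 2. Notation and some basic results

Graphs may have loops and parallel edges. We set $n:=|V|+|E|$ and assume that $G$ is given with a cellular embedding in a surface of Euler genus $g$, orientable or not. Planar graphs have $g=0$. Running times count an arithmetic operation on weights as one step.

We identify sets with their incidence vectors over $\mathbb F_2$. For $U\subseteq V$, the *cut* $\delta(U)$ is the set of edges with exactly one end in $U$. The dual graph $G^*$ has the same edge set as $G$. For an edge set $z$, let $\partial z$ be the set of nodes of the dual graph that have odd degree in $z$. We call $z$ *even* if $\partial z=0$. The *cycle rank* of a graph is the dimension of its cycle space. For $F\subseteq E$, let $\kappa(F)$ be the number of components of $(V,E\setminus F)$ that contain a terminal.

**LEMMA 2.1.** *If $\kappa(F)\ge p\ge2$, one can find in linear time a Steiner partition with $p$ connected shores whose multicut is contained in $F$.*

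*Proof.* Take $p$ components containing terminals as initial shores. Since $G$ is connected, a graph search attaches the other components one by one to adjacent shores. □

The next lemma is the standard tree–cotree description of homology; see [E03], [EN11].

**LEMMA 2.2.** *One can compute in time $O((g+1)n)$ a linear map $h:\mathbb F_2^E\to\mathbb F_2^g$ such that $z$ is a cut of $G$ if and only if $\partial z=0$ and $h(z)=0$.*

*Proof.* Choose edge-disjoint spanning trees $S$ of $G$ and $S^*$ of $G^*$. By Euler's formula, $g$ edges remain. Let $h(z)$ list the parities with which $z$ meets their fundamental cycles with respect to $S$. A cut meets every closed walk of $G$ an even number of times, so the condition is necessary.

Conversely, suppose $z$ satisfies the condition, and add to $z$ the cut that agrees with it on $S$. The sum avoids $S$. It also avoids the $g$ remaining edges, because $h$ vanishes on it. Hence it is an even subgraph of the tree $S^*$, and so it is empty. □

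We use three known facts on decompositions.

**(2.1)** A graph with $N$ nodes and Euler genus at most $g$ has a tree decomposition with bags of size at most $2\sqrt{(2g+3)N}$. Deleting a suitable bag leaves components with at most $N/2$ nodes [DMW17, Theorem 14 and Lemma 1].

**(2.2)** Given a connected embedded graph of size $n$ and Euler genus at most $g$, and a rooted spanning tree, one can find in time $O((g+1)n)$ at most $2g+3$ tree paths starting at the root whose deletion leaves components with at most half of the nodes. See [T04] for $g=0$, and [E03] and the proof of [DMW17, Theorem 12] in general.

**(2.3)** Suppose a graph has a tree decomposition with bags of size at most $w$. Then its edge set can be split recursively into two parts, down to single edges, so that for every part $S$ at most $w$ nodes are incident both with $S$ and with an edge outside $S$ [RS91].

## 3. Exact separation for terminals on few faces

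We consider the following problem.

**PROBLEM 3.1** (Separation problem). *Given $G$, $T$, and a rational vector $y\in[0,1]^E$, find a Steiner partition $\mathcal P$ with $p$ shores and $y(\delta(\mathcal P))<p-1$, or conclude that there is none.*

In this section the terminals are covered by $k$ given faces. As in [GMW96], we work in a dual graph in which these faces are split. As in [KM12], [C17], [PL25], we exploit the small treewidth of an optimal solution in the dual. We do not, however, enumerate the shapes of solutions. We count shores by linear algebra, and the count remains valid when partial solutions overlap. Subspaces as states of a dynamic program are familiar from matroid algorithms [H06].

Assign each terminal to one of the $k$ faces containing it, and discard faces that receive none. Place a new node $o_j$ in the $j$th face and join it to each terminal $t$ assigned to that face by an edge $b_t$. Set $B:=\{b_t\mid t\in T\}$.

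Every face of the resulting graph has at most one corner at a new node. Thus, in a face of length at least four, we can cut off a triangle by an edge between two corners at nodes of $V$. We do this until all faces have length at most three. The added edges are put into $E$ with $y$-value zero. This changes the weight of no partition and increases $n$ by at most a constant factor.

Let $G^+$ be the resulting graph and $\Gamma$ its dual. Then $\Gamma$ has edge set $E\cup B$ and maximum degree at most three. For $U\subseteq V$ put
$$\delta^+(U):=\delta(U)\cup\{b_t\mid t\in U\cap T\}.$$
These are exactly the cuts of $G^+$ that do not separate any two of the nodes $o_j$.

Apply Lemma 2.2 to $G^+$, and append to $h$ the parities with which an edge set meets fixed paths from $o_1$ to $o_2,\dots,o_k$. Together with $\partial$ this gives a linear map
$$M:\mathbb F_2^{E\cup B}\to\mathbb F_2^{V(\Gamma)}\oplus\mathbb F_2^{d},\qquad d:=g+k-1,$$
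whose kernel is $\{\delta^+(U)\mid U\subseteq V\}$.

For a subspace $Z\subseteq\mathbb F_2^{E\cup B}$, let $Z^0:=Z\cap\mathbb F_2^E$. Let $\rho(Z):=\dim Z-\dim Z^0$, which is the dimension of the projection of $Z$ onto $\mathbb F_2^B$. For $F\subseteq E$, we have $\delta^+(U)\subseteq F\cup B$ exactly when $U$ is a union of components of $(V,E\setminus F)$. Therefore
$$\rho\big(\mathbb F_2^{F\cup B}\cap\ker M\big)=\kappa(F).\tag{3.1}$$
Set $w:=\lceil 21+14\sqrt{2d(2g+3)}\,\rceil$.

**LEMMA 3.2.** *Let $F$ be the multicut of a Steiner partition with connected shores. Then the subgraph of $\Gamma$ with edge set $F\cup B$ has a tree decomposition with bags of size at most $w$.*

*Proof.* Refine the partition into connected sets $U_t$, $t\in T$, with $U_t\cap T=\{t\}$. Let $F'\supseteq F$ be the multicut of the refinement, and let $H:=(V(\Gamma),F')$.

Suppose $z\subseteq F'$ and $Mz=0$. Then $z=\delta^+(U)$, where $U$ is a union of sets $U_t$. Since $z$ avoids $B$, the set $U$ contains no terminal and is empty. Thus $M$ maps the cycle space of $H$ injectively into $\mathbb F_2^d$, and $H$ has cycle rank at most $d$.

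Repeatedly delete loops, parallel edges, and nodes of degree at most one from $H$, and suppress nodes of degree two. This increases neither the genus nor the cycle rank, and it preserves the maximum of the treewidth and 2. What remains is empty or has minimum degree at least three, so it has at most $2d$ nodes. By (2.1), $H$ has a tree decomposition with bags of size at most $3+2\sqrt{2d(2g+3)}$.

It remains to insert the edges $b_t$ that are not loops. The set $\delta(U_t)\cup\{b_t\}$ is even, so $\delta(U_t)$ contains a path $P_t$ of $H$ between the ends of $b_t$. Add one fixed end of $b_t$ to every bag that meets $P_t$. These bags form a subtree and include all bags that originally contained an end of $b_t$. Hence we obtain a tree decomposition of $(V(\Gamma),F'\cup B)$.

Each edge lies on at most two of the paths $P_t$, so each node lies on at most six. The bags therefore grow by a factor of at most seven. □

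For $X\subseteq V(\Gamma)$ let $\Lambda_X:=\mathbb F_2^X\oplus\mathbb F_2^d$, viewed as a subspace of the target of $M$. A *state* is a tuple $\sigma=(X,I,W,W^0,q)$ in which

- $X\subseteq V(\Gamma)$ and $|X|\le w$;
- $I\subseteq B$ and $\partial I\subseteq X$;
- $W^0\subseteq W\subseteq\Lambda_X$ are subspaces;
- $q\in\{0,\dots,|T|\}$.

A subspace $Z\subseteq\mathbb F_2^{E\cup I}$ *realizes* $\sigma$ if
$$MZ=W,\qquad MZ^0=W^0,\qquad \rho(Z\cap\ker M)=q .$$
A set $F\subseteq E$ *supports* $\sigma$ if some subspace of $\mathbb F_2^{F\cup I}$ realizes $\sigma$. In that case $\kappa(F)\ge q$ by (3.1).

We call a state $\sigma$ a *combination* of states $\sigma_1,\sigma_2$ if $I$ is the disjoint union of $I_1$ and $I_2$ and
$$
\begin{aligned}
W&=(W_1+W_2)\cap\Lambda_X,\qquad W^0=(W_1^0+W_2^0)\cap\Lambda_X,\\
q&=q_1+q_2+\dim(W_1\cap W_2)-\dim(W_1^0\cap W_2^0).
\end{aligned}\tag{3.2}
$$

**LEMMA 3.3.** *Let $Z_1,Z_2$ realize $\sigma_1,\sigma_2$, where $I_1\cap I_2=\emptyset$, and let $X\subseteq V(\Gamma)$. Then, for*
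$$Z:=\{z\in Z_1+Z_2\mid\partial z\subseteq X\},$$
*the quantities $MZ$, $MZ^0$, and $\rho(Z\cap\ker M)$ are given by (3.2). In particular, if $F_1,F_2$ support $\sigma_1,\sigma_2$, then $F_1\cup F_2$ supports every combination of these states.*

*Proof.* Put $Y:=Z_1+Z_2$. Since $I_1$ and $I_2$ are disjoint, we have $Y^0=Z_1^0+Z_2^0$ and $\rho(Y)=\rho(Z_1)+\rho(Z_2)$. The first identity gives the formulas for $W$ and $W^0$.

For any subspace $Z'$, the rank formula for $M$ on $Z'$ and on $Z'^0$ yields
$$\rho(Z'\cap\ker M)=\rho(Z')-\dim MZ'+\dim MZ'^0 .$$
Apply this to $Z_1$, $Z_2$, and $Y$. Since $Z\cap\ker M=Y\cap\ker M$, the formula for $q$ follows. □

Note that $F_1$ and $F_2$ need not be disjoint. This leads to the following recursion, in which $\min\emptyset=\infty$:
$$
\begin{aligned}
\text{(i)}\quad&c_0(\sigma):=\min\{y(F)\mid F\text{ supports }\sigma,\ |F|+|I|\le1\},\\
\text{(ii)}\quad&c_{j+1}(\sigma):=\min\Big\{c_j(\sigma),\ \min_{\sigma_1,\sigma_2}\big(c_j(\sigma_1)+c_j(\sigma_2)\big)\Big\}.
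\end{aligned}\tag{3.3}
$$
The inner minimum ranges over the pairs of which $\sigma$ is a combination. With each finite value we store a supporting set of at most that weight. In (ii) this is the union of the two stored sets.

**LEMMA 3.4.** *For $2\le p\le|T|$, the number $\mu_p:=\min\{c_n(\sigma)\mid q\ge p\}$ is the minimum of $y(\delta(\mathcal P))$ over all Steiner partitions with $p$ shores.*

*Proof.* The set $F$ stored for a state with $q\ge p$ satisfies $\kappa(F)\ge p$. By Lemma 2.1, $\mu_p$ is at least the stated minimum.

Conversely, let $F$ be the multicut of an optimal partition. By Lemma 2.1 we may assume that its shores are connected. Split $F\cup B$ recursively, using Lemma 3.2 and (2.3). For a part $S$, let $X_S$ be the set of nodes incident with both $S$ and $(F\cup B)\setminus S$, and put
$$I_S:=S\cap B,\qquad Z_S:=\{z\subseteq S\mid\partial z\subseteq X_S\}.$$
Since $B=\delta^+(V)$ is even, $\partial I_S=\partial(B\setminus S)\subseteq X_S$. Thus $Z_S$ realizes a state $\sigma_S$ with first entries $X_S$ and $I_S$.

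Suppose $S$ splits into $S_1,S_2$, and let $z\in Z_S$. A node of $\partial(z\cap S_i)$ outside $X_{S_i}$ would have all its edges of $F\cup B$ in $S_i$. It would then belong to $\partial z\setminus X_S$, which is impossible. Hence $z\cap S_i\in Z_{S_i}$, and
$$Z_S=\{z\in Z_{S_1}+Z_{S_2}\mid\partial z\subseteq X_S\}.$$
By Lemma 3.3, $\sigma_S$ is a combination of $\sigma_{S_1}$ and $\sigma_{S_2}$. Induction gives $c_{|S|-1}(\sigma_S)\le y(S\cap E)$.

For $S=F\cup B$ we have $|S|\le n$. By (3.1), the last entry of $\sigma_S$ is $\kappa(F)\ge p$. Thus $\mu_p\le y(F)$. □

**LEMMA 3.5.** *There are at most $2^{O((w+d)^2)}n^{O(w)}$ states, and they can be listed within this time.*

*Proof.* There are $n^{O(w)}$ sets $X$, and $\Lambda_X$ has at most $2^{(w+d)^2}$ subspaces. Since $G$ is connected, the only subsets of $B$ in $\ker M$ are $\emptyset$ and $B$. So each vector of $\Lambda_X$ equals $MI$ for at most two sets $I\subseteq B$, and these can be found by Gaussian elimination. □

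**ALGORITHM 3.6** (Exact separation).

*Input:* An embedded graph $G$, a terminal set $T$, $k$ faces covering $T$, and $y\in[0,1]^E$.

*Output:* A most violated Steiner partition inequality, or the message that none is violated.

1. Construct $\Gamma$ and $M$, and list the states.
2. Compute $c_0,\dots,c_n$ by (3.3).
3. Choose $p\in\{2,\dots,|T|\}$ minimizing $\mu_p-(p-1)$.
4. If this value is nonnegative, report that no inequality is violated.
5. Otherwise, apply Lemma 2.1 to the set stored for $\mu_p$ and return the resulting inequality.

One round of (3.3) inspects all triples of states. We have $w=O(\sqrt{(g+1)(g+k)})$ and $w+d=O(g+k)$. Altogether, we have proved the following.

**THEOREM 3.7.** *Let $G$ be a connected graph cellularly embedded in a surface of Euler genus $g$, and let the terminals lie on $k$ given faces. Then Problem 3.1 can be solved deterministically in time*
$$2^{O((g+k)^2)}\,n^{O(\sqrt{(g+1)(g+k)})}.$$
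*Within this time one finds, for every $2\le p\le|T|$, a Steiner partition with $p$ shores and minimum weight.*

For $g=0$ and $k=1$ the recursion of [GMW96] has the smaller exponent and remains preferable. The gain of Theorem 3.7 lies in the class of instances.

## 4. Approximate separation for arbitrary terminals

We now drop every assumption on the terminals.

**PROBLEM 4.1** (Approximate separation problem). *Given $G$, $T$, $y$, and $0<\varepsilon<1$, either find a Steiner partition inequality violated by $y$, or conclude that $y(\delta(\mathcal P))>(1-\varepsilon)(p-1)$ for every Steiner partition $\mathcal P$ with $p$ shores.*

In the second case, $y/(1-\varepsilon)$ satisfies all Steiner partition inequalities.

Our algorithm has three ingredients. We first bound the number of shores. We then replace the terminals by short labels. Finally, we restrict the dynamic program to almost linearly many states. Set
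$$r:=\lceil200(2g+3)/\varepsilon^2\rceil .$$

**LEMMA 4.2.** *Suppose some Steiner partition $\mathcal P$ with $p$ shores satisfies $y(\delta(\mathcal P))\le(1-\varepsilon)(p-1)$. Then there is a Steiner partition $\mathcal P'$ with $p'\le r+1$ connected shores and*
$$y(\delta(\mathcal P'))\le(1-\varepsilon/2)(p'-1).$$

*Proof.* By Lemma 2.1 we may assume that the shores of $\mathcal P$ are connected. We may also assume $p>r+1$. Contracting the shores gives a graph $J$ with $p$ nodes and Euler genus at most $g$.

As in [LT80], apply (2.1) repeatedly to components with more than $r$ nodes. When a component with $N$ nodes is split, charge each of its nodes $2\sqrt{(2g+3)/N}$. The successive components containing a fixed node at least halve in size. So the total charge of a node is at most
$$\frac{2\sqrt{(2g+3)/r}}{1-2^{-1/2}}\le\frac\varepsilon2 .$$
Hence we delete at most $\varepsilon p/2$ nodes and are left with components of at most $r$ nodes.

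For each remaining component $C$, keep the shores belonging to $C$ and merge all other shores into one. This gives a Steiner partition $\mathcal P_C$ with $|C|+1$ shores. No edge of $J$ touches two different components, so the multicuts $\delta(\mathcal P_C)$ are disjoint subsets of $\delta(\mathcal P)$. Therefore
$$\sum_Cy(\delta(\mathcal P_C))\le(1-\varepsilon)p\le(1-\varepsilon/2)^2p\le(1-\varepsilon/2)\sum_C|C| .$$
Some $C$ thus satisfies $y(\delta(\mathcal P_C))\le(1-\varepsilon/2)|C|$. A further application of Lemma 2.1 makes the shores connected. □

For the labels we use the powering construction of [AGHP92]. Write $T=\{t_0,\dots,t_{|T|-1}\}$ and set $s:=r+2$. Let $\mathbb K$ be the smallest field of characteristic two with $|\mathbb K|\ge2^s|T|$. It can be constructed in time polynomial in $\log|\mathbb K|$ [S90].

Choose $\alpha,\beta\in\mathbb K$ independently and uniformly. Let $\phi(t_j)\in\mathbb F_2^s$ consist of the first $s$ coordinates of $\beta\alpha^j$ in a fixed basis of $\mathbb K$ over $\mathbb F_2$.

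Root a spanning tree of $G$ at $t_0$. For a tree edge $e$, let $\lambda(e)$ be the sum of $\phi(t)$ over the terminals below $e$. For other edges let $\lambda(e):=0$, and extend $\lambda$ linearly. If $t_0\notin U$, the tree path from $t_0$ to $t$ meets $\delta(U)$ an odd number of times exactly when $t\in U$. Hence
$$\lambda(\delta(U))=\sum_{t\in U\cap T}\phi(t)\qquad(t_0\notin U).\tag{4.1}$$

In this section we work in $G^*$, with edge lengths $y$, and put
$$Mz:=(\partial z,h(z),\lambda(z)),\qquad \Lambda_X:=\mathbb F_2^X\oplus\mathbb F_2^g\oplus\mathbb F_2^s,\qquad \Lambda^0:=0\oplus0\oplus\mathbb F_2^s .$$
For $F\subseteq E$ let $L(F):=\{Mz\mid z\subseteq F\}$. The next lemma certifies multicuts by homology, as is done for a fixed terminal set in [CCM21, Lemma 3.2].

**LEMMA 4.3.**

1. *For all $\alpha,\beta$ and all $F\subseteq E$, we have $\dim(L(F)\cap\Lambda^0)\le\kappa(F)-1$.*
2. *If $F$ is the multicut of a Steiner partition with $p\le r+1$ shores, then $\dim(L(F)\cap\Lambda^0)\ge p-1$ with probability at least $1/2$.*

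*Proof.* By Lemma 2.2, $Mz\in\Lambda^0$ if and only if $z$ is a cut. The cuts contained in $F$ are the sets $\delta(U)$, where $U$ is a union of components of $(V,E\setminus F)$ and $t_0\notin U$. By (4.1), only the $\kappa(F)-1$ components that contain terminals but not $t_0$ contribute. This proves the first statement.

For the second, consider a nonempty union $U$ of shores avoiding $t_0$. The polynomial $\sum_{t_j\in U}\xi^j$ is nonzero and has degree less than $|T|$. It therefore vanishes at $\alpha$ with probability at most $2^{-s}$. If it does not vanish, then $\lambda(\delta(U))$ is uniformly distributed in $\mathbb F_2^s$. So $\lambda(\delta(U))=0$ with probability at most $2^{1-s}$.

There are fewer than $2^r$ such unions. With probability at least $1/2$, none of them has label zero. The labels of the $p-1$ shores avoiding $t_0$ are then linearly independent. □

Next we select portals on shortest path separators, following Thorup [T04]. Our later use of their order is in the spirit of the weighted weak coloring numbers of [BP24]. Set
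$$m:=3(r+g),\qquad\eta:=\varepsilon/(8m).$$

As long as nodes of $G^*$ remain, take a component of the remaining graph and compute a shortest path tree in it. Delete the paths given by (2.2) one after the other, omitting from each the initial piece that has already been deleted. In time $O((g+1)n\log^2n)$ this partitions the nodes of $G^*$ into paths $Q_1,Q_2,\dots$.

Let $D_i$ be the graph that remains just before $Q_i$ is deleted. Then $Q_i$ is a shortest path in $D_i$, and $D_j\subseteq D_i$ for $j\ge i$.

Walk along each $Q_i$. Declare its first node a *portal*, and likewise every node whose distance from the preceding portal exceeds $\eta$. Every node of $Q_i$ is then within distance $\eta$ of a portal along $Q_i$. For a node $v$ of $G^*$ define
$$A(v):=\{v\}\cup\bigcup_i\{q\mid q\text{ is a portal on }Q_i,\ v\in V(D_i),\ \operatorname{dist}_{D_i}(v,q)\le r\}.$$

**LEMMA 4.4.** *$|A(v)|=O(r^4\log n)$ for every $v$.*

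*Proof.* The component of $v$ at least halves whenever it is processed. So only $O((g+1)\log n)$ paths $Q_i$ contribute to $A(v)$. The portals of $Q_i$ in $A(v)$ have pairwise distance at most $2r$ in $D_i$, and hence along $Q_i$. There are thus at most $2r/\eta+1=O(r^3)$ of them. □

Call a set $X$ *local* if $|X|\le3m$ and $X\subseteq A(v)$ for some $v$. We keep a table with an entry $c(W)$ for every subspace $W$ contained in $\Lambda_X$ for some local $X$. For a walk $P$, write $MP$ for the sum of $M\{e\}$ over its edges, counted with multiplicity. The table is computed as follows.

**(4.2)(i)** Start with $c(0)=0$ and all other entries infinite. For every portal $q$ on $Q_i$ and every walk $P$ in $D_i$ of length at most $r$ starting at $q$, lower $c(\langle MP\rangle)$ to the length of $P$ if that is smaller.

**(4.2)(ii)** Perform $5m$ rounds of the following update, reading the values of the preceding round. For all local $X$ and all subspaces with $W\subseteq W_1+W_2\subseteq\Lambda_X$, lower $c(W)$ to $c(W_1)+c(W_2)$ if that is smaller.

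By induction, every finite entry comes with a set $F_W\subseteq E$, the union of the walks used, such that
$$y(F_W)\le c(W),\qquad W\subseteq L(F_W).\tag{4.3}$$

**LEMMA 4.5.** *Let $F$ be the multicut of a Steiner partition with $p\le r+1$ connected shores. Suppose that $y(F)\le(1-\varepsilon/2)(p-1)$ and $\dim(L(F)\cap\Lambda^0)\ge p-1$. Then (4.2) produces a subspace $W\subseteq\Lambda^0$ with $c(W)<\dim W$.*

*Proof.* We first replace $F$ by a few walks to portals. We then show that the recursion can assemble these walks.

(1) The shores are connected, so the cuts contained in $F$ form a space of dimension $p-1$. By Lemma 2.2, $F$ has cycle rank at most $p-1+g\le r+g$ in $G^*$. As a union of cuts, $F$ is a union of even subgraphs and has no node of degree one.

Cut $F$ at its nodes of degree at least three. This decomposes $F$ into at most $3(r+g)=m$ paths and cycles, which we call *threads*. Every even subgraph of $F$ is a union of threads.

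Consider a thread with ends $u,u'$, where $u=u'$ for a cycle. Let $i$ be the least index such that $Q_i$ meets the thread, say in $x$. The thread lies in $D_i$. Choose a portal $q$ within distance $\eta$ of $x$ along $Q_i$. Replace the thread by two walks: one from $u$ to $x$ and on to $q$, and one from $u'$ to $x$ and on to $q$. Both lie in $D_i$, and modulo two they add up to the thread.

Regard all these walks as the edges of a multigraph $K$ on their endnodes, which are nodes of $G^*$. Then $K$ has at most $2m$ edges and at most $3m$ nodes. Each edge has an end that is a portal on some $Q_i$ with the corresponding walk lying in $D_i$. The total length of the walks is
$$\ell\le y(F)+2m\eta\le(1-\varepsilon/2)(p-1)+\varepsilon/4<p-1\le r .$$
The span $S$ of their vectors $MP$ contains $Mz$ for every even $z\subseteq F$. Hence $\dim(S\cap\Lambda^0)\ge p-1$.

(2) Order the nodes of $K$ as follows. First come the nodes that are not portals. Then come the portals, by nonincreasing index of their path $Q_i$. We *eliminate* the nodes in this order. Call two nodes that are not yet eliminated *linked* if some path of $K$ between them has only eliminated inner nodes.

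We claim that if $v$ is the next node to be eliminated and $q\ne v$ is linked to $v$, then $q\in A(v)$. All other nodes of a linking path precede $q$ in the order, and every edge has a portal as an end. So $q$ is a portal, say on $Q_i$, and every portal on the path lies on some $Q_j$ with $j\ge i$. The walks corresponding to the edges of the path therefore lie in $D_i$. Their total length is at most $\ell\le r$, which proves the claim.

(3) Say that a subspace *involves* a node if one of its vectors is nonzero at that node. We maintain a list of subspaces. Initially it consists of the spaces $\langle MP\rangle$, one for each edge $P$ of $K$. By (4.2)(i), their table entries sum to at most $\ell$.

To eliminate $v$, replace the members that involve $v$, if there are any, by their sum. Then intersect this sum with the hyperplane on which the $v$-coordinate is zero. Two properties are preserved:

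- (a) The sum of all members is the subspace of $S$ on which all eliminated coordinates vanish. This holds because the untouched members already lie in the hyperplane.
- (b) Any two nodes involved in the same member are linked. For the new member this holds because both nodes were linked to $v$.

By (b) and the claim, $v$ and the nodes involved in the members being added form a subset of $A(v)$. This subset has at most $3m$ nodes, so it is local. Each addition of two members is therefore an update of (4.2)(ii). So is each intersection, with $W_2=0$.

After the last elimination, all members lie in $\Lambda_\emptyset$. Add them up and intersect with $\Lambda^0$. By (a), the result is $W:=S\cap\Lambda^0$.

We have used at most $2m-1$ additions and at most $3m+1$ intersections, so $5m$ rounds suffice. No step increases the sum of the table entries of the members. Hence $c(W)\le\ell<p-1\le\dim W$. □

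**ALGORITHM 4.6** (Approximate separation).

*Input:* An embedded graph $G$, a terminal set $T$, $y\in[0,1]^E$, and $\varepsilon$.

*Output:* A violated Steiner partition inequality, or the message "none found."

1. Choose $\alpha,\beta$ and compute $M$.
2. Determine the paths $Q_i$, the portals, and the sets $A(v)$.
3. Compute the table by (4.2).
4. If no $W\subseteq\Lambda^0$ satisfies $c(W)<\dim W$, print "none found."
5. Otherwise, take such a $W$, apply Lemma 2.1 to $F_W$ with $p=\kappa(F_W)$, and return the resulting inequality.

In step 5, (4.3) and Lemma 4.3(1) give $y(F_W)<\kappa(F_W)-1$. So a returned inequality is always violated. Under the hypothesis of Lemma 4.2, Lemmas 4.3(2) and 4.5 show that step 5 is reached with probability at least $1/2$.

It remains to bound the running time. For (4.2)(i), run Dijkstra's algorithm from each portal of $Q_i$ and stop at distance $r$. The search takes place on the pairs in $V(D_i)\times\mathbb F_2^{g+s}$, where traversing $e$ adds $(h(e),\lambda(e))$ to the second entry; compare [EN11]. A node $v$ is reached only from portals in $A(v)$. By Lemma 4.4, these searches take total time $2^{O(r)}n\log^{O(1)}n$, and they also yield the sets $A(v)$.

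There are at most $n(r\log n)^{O(r)}$ local sets. Each has $2^{O(r^2)}$ triples of subspaces, which we store in reduced echelon form. Moreover,
$$(\log n)^{O(r)}\le2^{O(r^2+(\log\log n)^2)}.$$
The set $F_W$ is recovered through pointers from at most $2^{5m}$ walks, each with at most $2^{g+s}n$ edges. The total time is therefore $2^{O(r^2)}n^{1+o(1)}$.

Trying all $2^{O(r)}|T|^2$ pairs $(\alpha,\beta)$ removes the randomness. We arrive at the following result.

**THEOREM 4.7.** *Let $G$ be a connected graph cellularly embedded in a surface of Euler genus $g$, and let $T$ be an arbitrary terminal set. Problem 4.1 can be solved by a randomized algorithm in time*
$$2^{O((g+1)^2/\varepsilon^4)}\,n^{1+o(1)}.$$
*Every inequality it returns is violated. If some Steiner partition satisfies $y(\delta(\mathcal P))\le(1-\varepsilon)(p-1)$, it returns an inequality with probability at least $1/2$. The problem can also be solved deterministically in time $2^{O((g+1)^2/\varepsilon^4)}n^{3+o(1)}$.*

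The constants are large, and we make no claim about the practical performance of this algorithm.

## 5. Hardness of exact separation in planar graphs

We reduce from the *grid tiling problem*, which Marx [M12] used for multiterminal cuts. Its input consists of sets $S_{ij}\subseteq\{0,\dots,\nu-1\}^2$, one for each square of an $\ell\times\ell$ board, with $\nu$ in unary. The task is to choose one pair from each set so that horizontal neighbors agree in the first coordinate and vertical neighbors agree in the second. By a polynomial reduction from the clique problem, this is $\mathcal{NP}$-hard and W[1]-hard in $\ell$. Under the exponential time hypothesis (ETH), it has no $f(\ell)\nu^{o(\ell)}$ algorithm for any computable $f$ [CFK15, Theorem 14.28].

We first restate the problem on a triangulation. Divide each square by the diagonal from its lower left to its upper right corner. Join a new node in the outer face to all $4\ell$ boundary nodes. We obtain a simple plane triangulation $J$ with $\tau:=(\ell+1)^2+1$ nodes, $3\tau-6$ edges, and $2\tau-4$ faces.

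Put $R:=2\ell\nu^2$. Each face receives a list of integer triples, with one entry for each of its sides. Every triple has sum zero and entries in $[-R,R]$.

- For each $(a,b)\in S_{ij}$, the upper left half of square $(i,j)$ gets the triple $(-a,-\nu b,a+\nu b)$ on its left, top, and diagonal sides.
- For each $(a,b)\in S_{ij}$, the lower right half gets $(a,\nu b,-a-\nu b)$ on its right, bottom, and diagonal sides.
- The faces at the new node get all triples with sum zero and entries in $[-R,R]$.

A choice of one triple for each face is *balanced* if the two numbers at every edge sum to zero. All the chosen numbers together sum to zero. So a choice is balanced as soon as the sum at every edge is nonpositive.

**LEMMA 5.1.** *A balanced choice exists if and only if the grid tiling instance is solvable.*

*Proof.* Balance at a diagonal forces both halves of the square to use the same pair. Balance at the sides of the squares then gives the tiling conditions.

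Conversely, a tiling gives triples for the half squares. Let $\beta_1,\dots,\beta_{4\ell}$ be the numbers they put on the boundary edges, in cyclic order. These sum to zero, and their absolute values sum to at most $R$. Put $s_j:=\beta_1+\dots+\beta_j$ and $s_0:=0$. The $j$th outer triangle chooses $-\beta_j$ on its boundary edge, $-s_{j-1}$ towards its predecessor, and $s_j$ towards its successor. This choice is balanced. □

We next build a gadget for one face. It is a modified triangular grid; the cuts of such grids are studied in [CKR00] and [MV15]. Let $N:=3R$, let $e_1,e_2,e_3$ be the unit vectors, and read indices modulo three.

The *points* are the vectors $x\in\mathbb Z_{\ge0}^3$ with coordinate sum $N+1$. *Corner* $i$ is $(N+1)e_i$. *Side* $i$ joins corners $i$ and $i+1$ and consists of the points with $x_{i-1}=0$.

The large triangle is tiled by two kinds of small triangles. For each $u\in\mathbb Z^3_{\ge0}$ with sum $N$ there is a *cell* with the points $u+e_1,u+e_2,u+e_3$. For each $v\in\mathbb Z^3_{\ge0}$ with sum $N-1$ there is an inverted triangle, adjacent to the cells $v+e_1,v+e_2,v+e_3$.

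A cell $u$ is *good* if $u-(R,R,R)$ is in the list of the face, where entry $i$ belongs to side $i$. In a good cell, join the three points pairwise by edges of weight 1. In every other cell, join them to a new center by edges of weight 2.

For a labeling of the nodes of the gadget, its *cost* is the weight of the edges whose ends have different labels. A cell with two labels on its points costs at least 2. A cell with three labels costs 3 if it is good and at least 4 otherwise. If each center takes a most frequent label of its three points, these bounds are attained, and cells with one label cost nothing.

A labeling is *regular with positions* $\pi_1,\pi_2,\pi_3\in\{0,\dots,N\}$ if it has the following two properties. The corners have distinct labels. A point $x$ on side $i$ has the label of corner $i$ if $x_i>\pi_i$, and the label of corner $i+1$ otherwise.

**LEMMA 5.2.**

1. *A regular labeling costs at least $2N+3$. If equality holds, some good cell $u$ satisfies $u_i\le\pi_i$ for all $i$.*
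2. *For each good cell $u$ there is a regular labeling with three labels, positions $\pi=u$, and cost $2N+3$.*

*Proof.* Consider the segments of the tiling whose ends have different labels. Form a graph on the small triangles by placing an edge across each such segment. On side $i$ there is exactly one such segment, and we let its edge end in a new leaf $d_i$. The neighbor of $d_i$ is the cell $u'$ with $u'_{i-1}=0$ and $u'_i=\pi_i$.

Each small triangle has zero or two segments with exactly one end carrying the label of corner $i$. The edges across these segments therefore form a subgraph whose only odd nodes are $d_{i-1}$ and $d_i$. Hence the three leaves lie in one component. A minimal tree connecting them consists of a branching triangle and three otherwise disjoint *legs*, where leg $i$ ends in $d_i$.

Every cell of this tree costs at least 2. Successive cells on a leg differ by some $e_j-e_{j'}$.

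Suppose the branching triangle is an inverted triangle $v$. Then leg $i$ contains at least $v_{i-1}+1$ cells. This gives at least $N+2$ cells and cost at least $2N+4$.

Suppose it is a cell $u$. Then $u$ carries three labels, and leg $i$ contains at least $u_{i-1}$ further cells. The cost is at least $2N+3$. Equality requires that $u$ is good and that every step from cell to cell on leg $i$ lowers coordinate $i-1$. No such step lowers coordinate $i$, so $u_i\le\pi_i$. This proves the first statement.

For the second, note that for any point $x$ the set $\{i\mid x_i>u_i\}$ is neither empty nor all of $\{1,2,3\}$. So there is exactly one $i$ with $x_i>u_i$ and $x_{i-1}\le u_{i-1}$. Give $x$ this label, and give each center a most frequent label of its cell. The labeling is regular with positions $u$.

A cell $u'$ with $u'_i>u_i$ and $u'_{i-1}<u_{i-1}$ carries only the label $i$. Apart from these cells and $u$, there remain the cells
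$$u+j(e_{i+1}-e_{i-1}),\qquad 1\le j\le u_{i-1},\quad i=1,2,3.$$
There are $N$ of them, and such a cell does not carry the label $i-1$. The cost is thus at most $2N+3$, and equality follows from the first statement. □

We now construct $G$. Its terminals are the nodes of $J$. Replace each edge of $J$ by a path of $2R+1$ *heavy* edges, each of weight $\Omega$, where
$$C:=(2\tau-4)(2N+3),\qquad\Omega:=(\tau-1)(C+1).$$

Place a gadget in each face. Let $c_1,c_2,c_3$ be the corners of the face, in clockwise order on the sphere. Number the nodes of the heavy path from $c_{i+1}$ to $c_i$ by $0,\dots,2R+1$. Identify each point $x$ on side $i$ with the node numbered $\min\{x_i,2R+1\}$, and discard loops. The identification is monotone along each side, so $G$ is planar.

Suppose a partition cuts a heavy path exactly once. This determines a position between $0$ and $2R$ for each of the two adjacent gadgets. The two faces number the path in opposite directions, so these positions sum to $2R$.

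Let $\omega$ denote the edge weights, and put
$$\Theta:=\Omega(3\tau-6)+C+1,\qquad y:=\frac{\tau-1}{\Theta}\,\omega .$$
Then $0\le y\le1$. A Steiner partition with $p$ shores gives a violated inequality exactly when
$$\omega(\delta(\mathcal P))<\frac{p-1}{\tau-1}\,\Theta .\tag{5.1}$$

**THEOREM 5.3.** *Deciding whether a given point violates a Steiner partition inequality is strongly $\mathcal{NP}$-complete for planar graphs, even for complete rectangular grid graphs. For these graphs, moreover:*

1. *the problem is W[1]-hard with parameter $|T|$;*
2. *unless ETH fails, it has no $f(|T|)\,n^{o(\sqrt{|T|})}$ algorithm for any computable $f$;*
3. *unless $\mathcal P=\mathcal{NP}$, Problem 4.1 has no deterministic algorithm that is polynomial in the input length and $1/\varepsilon$.*

*Proof.* Membership in $\mathcal{NP}$ is clear. We show that (5.1) holds for some Steiner partition if and only if a balanced choice exists.

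First we rule out $2\le p<\tau$. Put $\gamma:=(3\tau-6)/(\tau-1)$. A set of $j$ nodes of $J$ with $2\le j<\tau$ spans at most $\gamma(j-1)-3/(\tau-1)$ edges. For $j\ge3$ this follows from planarity and
$$\gamma(j-1)-(3j-6)=\frac{3(\tau-j)}{\tau-1}.$$
For $j=2$ it follows from $\gamma-1=(2\tau-5)/(\tau-1)$ and $\tau\ge5$.

Some shore contains at least two terminals. Summing over the shores, we see that at least $\gamma(p-1)+3/(\tau-1)$ edges of $J$ join different shores. Each of them contributes a heavy edge to the multicut. Hence
$$\omega(\delta(\mathcal P))\ge\Omega\gamma(p-1)+3(C+1)>\frac{p-1}{\tau-1}\,\Theta .$$

Now let $p=\tau$. Then (5.1) reads $\omega(\delta(\mathcal P))\le\Omega(3\tau-6)+C$. Suppose this holds. Since $\Omega>C$, every heavy path is cut exactly once, and the shores induce a regular labeling of every gadget. By Lemma 5.2(1), each gadget costs exactly $2N+3$ and has a good cell $u\le\pi$.

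Choose the corresponding triples $u-(R,R,R)$. At every edge of $J$ the two positions sum to $2R$, so the two chosen numbers have nonpositive sum. The choice is therefore balanced.

Conversely, a balanced choice gives good cells whose coordinates lie in $[0,2R]$ and sum to $2R$ across every edge of $J$. The labelings of Lemma 5.2(2) then agree on the heavy paths. They define a Steiner partition with $\tau$ shores and weight $\Theta-1$, which satisfies (5.1).

To pass to grids, compute in polynomial time a representation of $G$ as a minor of a rectangular grid of polynomial size. Such a representation is obtained from a visibility representation of a subdivision of $G$ [TT86]. We may assume that the branch sets cover the grid. Choose one terminal in the branch set of each terminal of $G$. Give value 1 to the edges inside branch sets, value $y_e$ to the edge representing $e$, and value 0 to all other edges.

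Every Steiner partition of $G$ lifts to the grid with the same weight. Conversely, suppose a violated partition of the grid has two shores joined by an edge of value 1. Then it has at least three shores, and merging these two leaves the inequality violated. Repeating this gives a violated partition that respects the branch sets, and hence one of $G$.

The size of the instance and all its numerators and denominators are polynomial in $\ell$ and $\nu$, and $|T|=(\ell+1)^2+1$. With Lemma 5.1 this proves strong $\mathcal{NP}$-hardness and statements 1 and 2. In a solvable instance, some partition has $y$-weight $(1-1/\Theta)(\tau-1)$. Taking $\varepsilon=1/\Theta$ proves statement 3. □

The terminals can always be covered by at most $|T|$ faces. So statement 2 also excludes the running time $f(k)n^{o(\sqrt k)}$, and the exponent in Theorem 3.7 is optimal for planar graphs, up to a constant factor, under ETH. We do not claim that the dependence on $g$, or the factors depending only on $k$ and $\varepsilon$, are best possible.
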